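\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\g}{\,\vert\,}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\Vert\,#2)}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\mathbb{E}^\star}
\newcommand{\Ps}{\mathbb{P}^\star}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{The Worst-Case Cost of Training Error\\ in Simulation-Based Empirical Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulation-based empirical Bayes (SBEB) learns a prior by repeatedly training an inference network on simulations and averaging its output over the data. Existing guarantees assume that the network is exact, or accurate under the population distribution. We study what the training objective itself guarantees. Suppose that the data are unlimited, the simulator is correct, and every network has expected training loss at most $\eps$. If the initial prior is within KL divergence one of the truth, the best worst-case squared Hellinger error of the fitted marginal is of order $1/\log(1/\eps)$, over all rules for stopping and averaging. The lower bound uses three latent states and also arises from Monte Carlo noise alone: with $B$ simulations per round, the unsmoothed tabular algorithm can stall at order $1/\log B$. If the initial prior is the truth, worst-case networks can destroy the fit in $O(\log^3(1/\eps))$ rounds, even in the normal-means model. No simulator allows a smaller exponent. Finally, when the true prior has bounded density relative to the initial prior, mixing the initial prior into each round and averaging gives error $O(\sqrt\eps)$. This order is optimal among methods that see only posterior averages.
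\end{abstract}

\section{Introduction}

We study how training error propagates through simulation-based empirical Bayes. A small example shows the difficulty. Each unit is in one of three latent states. State 1 emits the signal $1$ with a small probability $h$, and state 2 emits the signal $2$ with probability $h$. Otherwise they emit $0$. State 3 is rare and always emits $1$.

Start empirical Bayes from a prior that overstates the frequency of state 1 by a factor of about three. The signal $1$ now seems to need no further explanation, so the weight of state 3 falls geometrically. Correcting the weight of state 1 takes order $1/h$ rounds, and in that time the weight of state 3 becomes exponentially small. With exact arithmetic it recovers, and the iteration converges to the truth. With simulation, state 3 stops being drawn and is lost.

\emph{Simulation-based empirical Bayes} (SBEB) was introduced by \citet{Shen:2026}. Each round trains an inference network on simulations from the current prior. The next prior is the average output of that network on the observed data. \citet{Shen:2026} analyze an oracle version, in which the network is the exact posterior. They show that the fit improves in every round and that the fitted marginal converges to the population marginal.

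How much of this theory extends to a trained network? The obstacle is that the network is trained on one distribution and used on another. Its loss is an average over simulated observations, while the update averages over real ones. Moreover, the mismatch feeds on itself. An error in one round can remove a region from the next training set, and later errors in that region then cost nothing.

We give upper and lower bounds for runs in which every network has loss at most $\eps$. Throughout, the data are unlimited, the simulator is correct, and error means squared Hellinger distance between marginals. Write $L=\log(1/\eps)$. There are three findings.

\begin{enumerate}
\item \emph{The best worst-case error is of order $1/L$.} From any initial prior within KL divergence one of the truth, the average of the first $\lceil L/8\rceil$ priors achieves this error (Theorem~\ref{thm:early}). In the three-state example, no stopping rule or average does better. The same example defeats the algorithm with an unsmoothed tabular network and ordinary Monte Carlo noise (Theorem~\ref{thm:three}).

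\item \emph{The worst-case time to failure is $L^{3+o(1)}$ rounds.} A run that starts at the truth stays accurate for order $L^3/(\log L)^3$ rounds, for every simulator (Theorem~\ref{thm:stable}). In the normal-means model, a suitable population prior and adversarial networks make the fitted marginal almost singular to the truth within $O(L^3)$ rounds (Theorem~\ref{thm:cascade}).

\item \emph{A defensive mixture improves the error to $\sqrt\eps$.} This holds for the averaged prior, after any sufficiently long run, when the population prior has bounded density relative to the initial prior (Theorem~\ref{thm:defensive}). No method that sees only posterior averages has a better worst-case order (Proposition~\ref{prop:sqrt}).
\end{enumerate}

The oracle reaches error $\delta$ in $O(1/\delta)$ rounds. Our first finding says that carrying this guarantee over to SBEB, on the basis of its training loss alone, requires a loss that is exponentially small in $1/\delta$.

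\section{Simulation-based empirical Bayes with training error}

We first recall the oracle update and its guarantees. We then replace the exact posterior by a network with small loss.

\subsection{The oracle update}

Let $k(x\g z)$ be the simulator. All densities are jointly measurable and are taken with respect to fixed $\sigma$-finite measures on the latent and observation spaces. For nonnegative functions $p(z)$ and $f(x)$, write
\[
Kp(x)=\int k(x\g z)\,p(z)\dd z,
\qquad
K^*f(z)=\int k(x\g z)\,f(x)\dd x .
\]
The data have marginal $m^\star=Kp^\star$, where $p^\star$ is the population prior. The prior at round $t$ is $p_t$. Its marginal is $m_t=Kp_t$ and its posterior is $p_t(z\g x)$. Let $D=\KL{p^\star}{p_0}$.

The oracle update is $p_{t+1}(z)=\int m^\star(x)\,p_t(z\g x)\dd x$. Propositions 1 and 2 of \citet{Shen:2026} state that $\KL{m^\star}{m_t}$ is nonincreasing and is at most $\KL{p^\star}{p_t}-\KL{p^\star}{p_{t+1}}$. When $D<\infty$, summing gives
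\begin{equation}\label{eq:oracle}
\KL{m^\star}{m_t}\le \frac{D}{t+1}.
\end{equation}

\subsection{Accurate runs}

A \emph{network} is a conditional density $q(z\g x)$. Under a prior $p$, SBEB trains it to minimize
\[
\cL(q;p)=\int Kp(x)\,\KL{p(\cdot\g x)}{q(\cdot\g x)}\dd x .
\]
This is the KL divergence from the joint law $p(z)k(x\g z)$ to the joint law $Kp(x)q(z\g x)$. Up to an additive constant, it is the expected log loss on fresh simulations.

\begin{definition}[Accurate run]
A sequence $(p_t,q_t)_{t\ge0}$ is an \emph{$\eps$-accurate run} if, for every $t$,
\begin{equation}\label{eq:run}
\cL(q_t;p_t)\le\eps,
\qquad
p_{t+1}(z)=\int m^\star(x)\,q_t(z\g x)\dd x .
\end{equation}
\end{definition}

We measure fit by $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$, which lies in $[0,2]$ and is at most the KL divergence. Let $H_t=H(m^\star,m_t)$. By convexity, a bound on $\frac1T\sum_{t<T}H_t^2$ also bounds the error of the \emph{averaged prior} $\frac1T\sum_{t<T}p_t$. Below, $\eps\in(0,1)$ and $L=\log(1/\eps)$. The letters $c$ and $C$ denote positive absolute constants. ``Small $\eps$'' and ``large $B$'' refer to absolute thresholds.

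\section{Limits of the trained population-prior update}

This section answers three questions in turn: how accurate a run must become, how long it must stay accurate, and how much a modified update can gain. Appendix~\ref{app:proofs} contains the proofs.

\subsection{The best attainable accuracy}

Our first result recovers the oracle rate, on average, for a logarithmic number of rounds. It needs no identifiability and no bound on the ratio $m^\star/m_t$.

\begin{theorem}[Early stopping]\label{thm:early}
For every simulator, every $\eps$-accurate run with $D<\infty$, and every $T\ge1$,
\[
\frac1T\sum_{t=0}^{T-1}H_t^2\;\le\;\frac{D+3e^T\eps^{1/4}}{T}.
\]
For $T=\lceil L/8\rceil$, the right side is at most $8(D+9\eps^{1/8})/L$.
\end{theorem}

The exponential dependence on $T$ cannot be avoided. To see this, return to the example from the introduction. Let $z\in\{1,2,3\}$ index the rows and $x\in\{0,1,2\}$ the columns of
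\begin{equation}\label{eq:three}
k=\begin{pmatrix}1-h&h&0\\1-h&0&h\\0&1&0\end{pmatrix},
\qquad
p^\star=\Big(\frac{1-h}4,\frac34,\frac h4\Big),
\qquad
p_0=\Big(\frac{3-h}4,\frac14,\frac h4\Big),
\end{equation}
where $0<h\le1/100$. The matrix is invertible, so the simulator is prior-identifiable. The ratio $p^\star/p_0$ lies in $[1/4,4]$, and $D<1$.

For this example we also analyze the algorithm with a finite simulation budget. In \emph{tabular SBEB}, round $t$ draws $B$ independent pairs from $p_t(z)k(x\g z)$. The network $q_t$ minimizes their empirical log loss over all conditional distributions, and $p_{t+1}=\sum_x m^\star(x)q_t(\cdot\g x)$. This is Algorithm 2 of \citet{Shen:2026} with unlimited data and an unrestricted network.

\begin{theorem}[A logarithmic floor]\label{thm:three}
Consider the model \eqref{eq:three}.
\begin{enumerate}
\item[(a)] For small $\eps$ and $h=1/(120L)$, there is an $\eps$-accurate run such that every convex combination $p$ of $p_0,p_1,\dots$ satisfies
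\begin{equation}\label{eq:floor}
H^2(m^\star,Kp)\ge \frac{h}{200},
\qquad
\TV(p^\star,p)\ge\frac18 .
\end{equation}
\item[(b)] For large $B$ and $h=1/(120\log B)$, run tabular SBEB. With probability at least $1-2/B$, every convex combination of the priors $p_t$ with $t\le\exp(B^{1/3})$ satisfies \eqref{eq:floor}.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:early} and~\ref{thm:three}(a) match. Among problems with $D\le1$, the best error that stopping and averaging can guarantee is $\Theta(1/\log(1/\eps))$. The network in part (a) makes only one mistake: after some round, it stops updating its answer at $x=1$.

The example is easy for the oracle. By \eqref{eq:oracle}, applied to the signal $2$, the oracle has $|p_t(2)-p^\star(2)|\le2/\sqrt{ht}$. It therefore corrects this weight to any fixed accuracy in $O(1/h)$ rounds. Part (b) says that $e^{1/(120h)}$ simulations per round are too few to follow it.

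\subsection{The time to failure}

Now suppose that the run starts at $p_0=p^\star$, which is a fixed point of the oracle update. Theorem~\ref{thm:early} protects it for order $L$ rounds. The next result protects it for much longer, and it applies to every iterate.

\begin{theorem}[Stability]\label{thm:stable}
For small $\eps$, every simulator, every $\eps$-accurate run and every $t$,
\[
H_t^2\;\le\;L^6\,\Big(\KL{m^\star}{m_0}+\eps^{1/4}\Big)\exp\Big(\frac{C\,t\,(\log L)^3}{L^2}\Big).
\]
In particular, if $p_0=p^\star$, then $H_t^2\le\eps^{1/8}$ for all $t\le cL^3/(\log L)^3$.
\end{theorem}

The proof limits the speed at which a run can lose coverage of the data. The loss stops constraining the network at $x$ when $m_t(x)/m^\star(x)$ is as small as a power of $\eps$. But if this ratio drops quickly, then the latent values that recently explained $x$ still carry enough weight to grow back. We show that, outside a set of small probability, the descent takes nearly $L^2$ rounds.

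Shortly after this guarantee expires, the run can fail completely. This happens already in the classical model of empirical Bayes.

\begin{theorem}[Failure from the truth]\label{thm:cascade}
Let the simulator be $x\sim\mathcal N(z,1)$. For small $\eps$, there are a population prior with $O(L)$ atoms and an $\eps$-accurate run with $p_0=p^\star$ such that
\[
H_t^2\ge2-6\eps\qquad\text{for all } t\ge CL^3 .
\]
\end{theorem}

Let $T(\eps)$ be the earliest round at which $H_t^2\ge1$, minimized over all simulators, population priors and $\eps$-accurate runs with $p_0=p^\star$. The two theorems give
\[
\frac{c\,\log^3(1/\eps)}{(\log\log(1/\eps))^3}\;\le\;T(\eps)\;\le\;C\log^3(1/\eps).
\]

The exponent comes from three nested loops. The population prior has well-separated atoms with geometrically increasing weights. Once an atom is lost, the network is free to send its observations anywhere. It sends them just beside the next atom, where they support a competitor that displaces that atom in $O(L)$ rounds. After $O(L)$ displacements, the atom is too far from its observations to generate them, and it is lost as well. The lost mass has then grown by a constant factor. After $O(L)$ such stages, all of the mass is lost.

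\medskip
\noindent{\bf Remark.} Theorem 1 of \citet{Shen:2026} gives the oracle bound $(1-\lambda)^tD$ for $\lambda$-strongly prior-identifiable simulators. One might hope to extend it by adding a term that depends only on $\lambda$ and $\eps$ and vanishes with $\eps$. This is impossible even for $\lambda=1$. Let $x=z\in\{0,\dots,N-1\}$, and let $p_0=p^\star$ be uniform. For $1\le x\le t+1$, let $q_t(\cdot\g x)$ put mass $1/N$ on $x$ and the rest on $0$. Let it be exact elsewhere. Then $p_t(z)=N^{-2}$ for $1\le z\le t$, so every loss is at most $2(\log N)/N$. Yet $p_t(0)\ge1-1/N$ for all $t\ge N-1$.

\subsection{A defensive update}

In all of these examples, part of the latent space disappears from the simulations. A natural remedy is to draw a fraction $\rho$ of the parameters from the initial prior in every round:
\begin{equation}\label{eq:defensive}
p_{t+1}(z)=(1-\rho)\int m^\star(x)\,q_t(z\g x)\dd x+\rho\,p_0(z).
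\end{equation}
This change needs no density evaluations or importance weights. It makes the error polynomial in $\eps$ and removes the need to stop early.

\begin{theorem}[Defensive SBEB]\label{thm:defensive}
Suppose that $p^\star\le\kappa p_0$ and $0<\rho\le1/2$. Let $p_t$ follow \eqref{eq:defensive}, with $\cL(q_t;p_t)\le\eps$ for all $t$. For every simulator and every $T\ge1$,
\[
\frac1T\sum_{t=0}^{T-1}H_t^2\;\le\;\frac{2D}T+4\rho+\frac{4\kappa\eps}{\rho}.
\]
If $\kappa\eps\le1/4$, the choice $\rho=\sqrt{\kappa\eps}$ gives $2D/T+8\sqrt{\kappa\eps}$.
\end{theorem}

The proof also covers the tabular networks of Theorem~\ref{thm:three}(b). With $\rho=B^{-1/2}$, the averaged prior in that example has expected error $O(1/T+B^{-1/2})$.

The square root cannot be improved by processing posterior averages in some other way. A \emph{posterior-averaging method} knows the simulator and submits priors $p$, adaptively and perhaps at random. For each one it receives $\int m^\star(x)q(\cdot\g x)\dd x$, for some $q$ with $\cL(q;p)\le\eps$. It has no other access to the data or the networks. Finally, it outputs a prior $\hat p$. Both \eqref{eq:run} and \eqref{eq:defensive} have this form.

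\begin{proposition}[Optimality of the square root]\label{prop:sqrt}
For small $\eps$, there are a prior-identifiable simulator with two latent states and two population priors, each at most $3/2$ times the uniform prior, with the following property. Every posterior-averaging method, with any number of queries, has $\E\,H^2(m^\star,K\hat p)\ge\sqrt\eps/144$ for one of these priors and some admissible networks.
\end{proposition}

\section{Related work}

\paragraph{Posterior averaging.} The oracle update is the EM algorithm for a mixing distribution \citep{Laird:1978,Vardi:1993}. The inequalities behind \eqref{eq:oracle} go back to \citet{Csiszar:1984}, and \citet{Aubin:2022} obtain the rate from mirror descent. Our proofs of Theorems~\ref{thm:early} and~\ref{thm:defensive} and Lemma~\ref{lem:step} adapt these classical arguments. \citet{Shen:2026} implement the update with simulation-based inference. \citet{Hoang:2026} independently propose a similar loop and prove monotonicity under idealized conditions.

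\paragraph{Learning from corrupted data.} Related iterations train generative priors from corrupted observations \citep{Rozet:2024}. The closest analysis to ours is that of DiffEM \citep{Hosseintabar:2025}. In our notation, it bounds the average marginal KL divergence by
\[
\frac DT+\max_{t<T}\;\E_{p^\star(z)k(x\g z)}\Big[\log\frac{p_t(z\g x)}{q_t(z\g x)}\Big].
\]
The error term is an expectation under the true joint law, which training does not sample. \citet{Modi:2025} prove a stability bound for self-consistent stochastic interpolants under Lipschitz and condition-number assumptions. They also measure errors under the true law, and they point out that it differs from the training distribution. Our bounds assume only a small loss under the training distribution. Theorems~\ref{thm:three} and~\ref{thm:cascade} show that this loss cannot be substituted for the error term above. We know of no earlier matching bounds in terms of the training loss.

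\paragraph{Extinction in stochastic iterations.} Sampling noise is known to erase rare events when models are trained on their own output \citep{Shumailov:2024}. Guarantees that stochastic EM tracks exact EM require mixture weights that are not too small \citep{Bloemer:2013}. In Theorem~\ref{thm:three}(b), every true and initial weight is at least of order $1/\log B$, and the full population is used in each round. It is the exact dynamics that makes a weight small. In population biology, a deterministic model that recovers from an unrealistically small population is said to have an ``atto-fox'' problem, after \citet{Mollison:1991}.

\paragraph{Defensive mixtures.} Mixing in a fixed distribution is standard in importance sampling \citep{Hesterberg:1995} and in online learning \citep{Herbster:1998,Orseau:2017}. We borrow the device. Our contribution is its guarantee under training error, together with the matching lower bound.

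\section{Discussion}

A small training loss supports the oracle theory of SBEB only for a limited time. From a prior at bounded KL divergence, it guarantees error of order $1/\log(1/\eps)$ and no better. From the truth, it guarantees a good fit for $(\log(1/\eps))^{3+o(1)}$ rounds and no longer. When the initial prior covers the population prior, keeping it in the simulation mixture gives a much stronger guarantee.

These are worst-case statements, and the hard instances depend on $\eps$ or $B$. The networks in Theorem~\ref{thm:cascade} extrapolate adversarially, and we do not claim that gradient training produces them. Theorem~\ref{thm:three}(b) has no adversary, but it concerns the unsmoothed empirical minimizer. A stronger theorem for SBEB must use further properties of the simulator or the network.

Two gaps remain. Our bounds on the time to failure differ by a factor of $(\log\log(1/\eps))^3$. Theorems~\ref{thm:early} and~\ref{thm:defensive} concern averaged priors, and we have not determined the corresponding rates for the last iterate.

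\newpage
\appendix
\section{Proofs}\label{app:proofs}

Let $\Ps$ and $\Es$ refer to the true joint law $p^\star(z)k(x\g z)$. We abbreviate the joint laws $p_t(z)k(x\g z)$ and $m_t(x)q_t(z\g x)$ by $p_tk$ and $m_tq_t$. Define
\[
r_t(z)=\int\big(p_t(z)k(x\g z)-m_t(x)q_t(z\g x)\big)_+\dd x .
\]
If $\cL(q_t;p_t)\le\eps$, then Pinsker's inequality and $H^2\le\mathrm{KL}$ give
\begin{equation}\label{eq:close}
\int r_t(z)\dd z\le\sqrt\eps,
\qquad
H^2(p_tk,m_tq_t)\le\eps .
\end{equation}
We also use three ratios, which are defined $\Ps$-almost surely:
\[
u_t=\frac{p_t(z)}{p^\star(z)},
\qquad
v_t=\frac{m_t(x)}{m^\star(x)},
\qquad
w_t=\frac{m^\star(x)\,q_t(z\g x)}{p^\star(z)\,k(x\g z)} .
\]
Each has expectation at most one, and $H_t^2=2\,\Es[1-\sqrt{v_t}]$.

\subsection*{Proof of Theorem~\ref{thm:early}}

We modify the prior KL divergence by adding a floor that rises over time. Let
\[
\theta_t=\eps^{1/4}e^{2t-T},
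\qquad
\Phi_t=-\Es\log(u_t+\theta_t).
\]
Each $\Phi_t$ is finite. We have $\Phi_0\le D$, and Jensen's inequality gives $\Phi_T\ge-\log(1+\theta_T)\ge-\theta_T$.

The update \eqref{eq:run} gives $u_{t+1}\ge\Es[w_t\g z]$. By conditional Jensen,
\[
\Phi_{t+1}\le-\Es\log(w_t+\theta_{t+1}).
\]
Put $\tilde v_t=\max(v_t,e^{-2})$. Since $\theta_{t+1}=e^2\theta_t$,
\[
(w_t+\theta_{t+1})\,\tilde v_t\;\ge\;v_tw_t+\theta_t\;\ge\;\frac{u_t+\theta_t}{1+(u_t-v_tw_t)_+/\theta_t}.
\]
Take logarithms and expectations. By \eqref{eq:close}, $\Es(u_t-v_tw_t)_+\le\sqrt\eps$. Also $\log\tilde v_t\le2(\sqrt{v_t}-1)$, because both $\log v_t$ and $-2$ satisfy this bound. Therefore
\[
\Phi_{t+1}\le\Phi_t-H_t^2+\sqrt\eps/\theta_t .
\]
Summing over $t<T$ gives
\[
\sum_{t<T}H_t^2\le D+\theta_T+\frac{2\sqrt\eps}{\theta_0}=D+3e^T\eps^{1/4}.
\]
For $T=\lceil L/8\rceil$ we have $3e^T\le9\eps^{-1/8}$, which gives the second claim. \qed

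\subsection*{Proof of Theorem~\ref{thm:three}}

Write $p_t=(\alpha_t,\beta_t,\gamma_t)$ and $t_0=\lfloor1/(12h)\rfloor$. The population marginal is
\[
m^\star(0)=(1-h)(1-h/4),\qquad m^\star(1)=h/2-h^2/4,\qquad m^\star(2)=3h/4 .
\]
It suffices to show that $\beta_t\le5/8$ in the stated rounds. Any convex combination $p$ then has $p(2)\le5/8$. This gives $\TV(p^\star,p)\ge1/8$ and
\[
H^2(m^\star,Kp)\ge h\big(\sqrt{3/4}-\sqrt{5/8}\big)^2\ge h/200 .
\]

\paragraph{A deterministic recursion.} Both parts use the following conditions on round $s$:
\begin{equation}\label{eq:rec}
\gamma_s\le\frac h2,
\qquad
\gamma_s\le h^2\ \text{ if } s>t_0,
\qquad
\beta_{s+1}\le m^\star(0)\frac{\beta_s}{1-\gamma_s}+\frac{3h}4+\frac h{100}.
\end{equation}
We claim that if \eqref{eq:rec} holds for all $s<t$, then
\begin{equation}\label{eq:beta}
\beta_t\le5/8,
\qquad\text{and}\qquad
\beta_t\le1/3\ \text{ if } t\le t_0 .
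\end{equation}
Indeed, $m^\star(0)\le1-\gamma_s$, so $\beta_{s+1}\le\beta_s+h$. This proves the claim for $t\le t_0+1$. If $s>t_0$ and $\beta_s\le5/8$, then $h\le1/100$ gives
\[
\beta_{s+1}\le\frac58\Big(1-\frac{5h}4+\frac{h^2}4\Big)(1+2h^2)+\frac{3h}4+\frac h{100}
\le\frac58-\frac h{32}+\frac h{100}+2h^2\le\frac58 .
\]
When $\gamma_t\le h/2$, the bounds \eqref{eq:beta} imply $\alpha_t\ge1/4$, and $\alpha_t\ge0.66$ if $t\le t_0$.

\paragraph{Part (a).} For $t<t_0$, let $q_t$ be the exact posterior. For $t\ge t_0$, let it be exact at $x=0$ and $x=2$, and set $q_t(\cdot\g1)=q_{t_0-1}(\cdot\g1)$.

The first condition in \eqref{eq:rec} always holds, because $\gamma_{t+1}\le m^\star(1)$. The third holds because $q_t(2\g0)=\beta_t/(1-\gamma_t)$ and $q_t(2\g1)=0$. For $t<t_0$, it follows that
\[
\gamma_{t+1}=\frac{m^\star(1)\,\gamma_t}{h\alpha_t+\gamma_t}\le\frac{\gamma_t}{2\alpha_t}\le\frac45\gamma_t .
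\]
Since $t_0=\lfloor10L\rfloor$, the weight $\gamma=\gamma_{t_0}$ satisfies $0<\gamma\le\eps^2\le h^2$ for small $\eps$. By construction, $\gamma_t=\gamma$ for all $t\ge t_0$. So \eqref{eq:rec} and \eqref{eq:beta} hold in every round.

It remains to bound the loss for $t\ge t_0$, where only $x=1$ contributes. The posterior and the network are both supported on states 1 and 3. They give state 3 the probabilities $\pi=\gamma/m_t(1)$ and $\pi'=\gamma/m^\star(1)\le1/2$. We have $m_t(1)\in[h/4,2h]$ and $m^\star(1)\in[h/4,h/2]$. Bounding KL by $\chi^2$,
\[
\cL(q_t;p_t)\le m_t(1)\frac{(\pi-\pi')^2}{\pi'(1-\pi')}\le2h\,\frac{(4\gamma/h)^2}{\gamma/h}=32\gamma\le\eps .
\]

\paragraph{Part (b).} Let $N_t(z,x)$ count the pairs drawn in round $t$, and let $N_t(x)=\sum_zN_t(z,x)$. Whenever $N_t(x)>0$, every minimizer has $q_t(z\g x)=N_t(z,x)/N_t(x)$.

Call round $t$ \emph{good} if $|N_t(z,x)/B-p_t(z)k(x\g z)|\le B^{-1/3}$ for all nine pairs. By Hoeffding's inequality, a round fails to be good with conditional probability at most $18\exp(-2B^{1/3})$. For large $B$, all rounds $t\le\exp(B^{1/3})$ are therefore good with probability at least $1-1/B$.

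Suppose that round $t$ is good, $3h/4\le\beta_t\le5/8$, and $\gamma_t\le h/2$. Then $m_t(x)\ge3h^2/4$ for every $x$, and $m_t(0)\ge1/2$. Since $B^{-1/3}=o(h^2)$, every $N_t(x)$ is positive. Thus $q_t(z\g x)=0$ whenever $k(x\g z)=0$, and
\[
q_t(2\g0)\le\frac{\beta_t}{1-\gamma_t}+\frac h{100}.
\]
This gives the third condition in \eqref{eq:rec}, along with $\gamma_{t+1}\le h/2$ and $\beta_{t+1}\ge3h/4$. It also shows that $N_t(3,1)=0$ implies $\gamma_{t+1}=0$.

Let $G_t$ be the event that rounds $0,\dots,t-1$ are good. By induction and \eqref{eq:beta}, the preceding paragraph applies to round $t$ on $G_{t+1}$, for every $t\le t_0$. In these rounds, $N_t(1)\ge B(0.66h-B^{-1/3})\ge5Bh/8$. Hence
\[
\gamma_{t+1}=m^\star(1)\frac{N_t(3,1)}{N_t(1)}\le\frac45\cdot\frac{N_t(3,1)}B .
\]
The conditional mean of $N_t(3,1)$ given the earlier rounds is $B\gamma_t$. So $\E[\gamma_{t+1}\one_{G_{t+1}}]\le\frac45\E[\gamma_t\one_{G_t}]$. Since $t_0=\lfloor10\log B\rfloor$, Markov's inequality gives
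\[
\mathbb P\big(G_{t_0}\text{ and }N_{t_0}(3,1)\ge1\big)\le B\,(4/5)^{t_0}\le1/B .
\]

With probability at least $1-2/B$, then, all rounds up to $\exp(B^{1/3})$ are good and $\gamma_{t_0+1}=0$. A state of weight zero is never drawn. The induction therefore continues, with $\gamma_t=0$ and $\beta_t\le5/8$, for all $t_0<t\le\exp(B^{1/3})$. \qed

\subsection*{Proof of Theorem~\ref{thm:stable}}

We track a truncated marginal KL divergence. Lemma~\ref{lem:step} bounds its growth by the probability of poorly covered observations. Lemmas~\ref{lem:climb} and~\ref{lem:path} show that few observations can lose coverage quickly. Set
\[
b=\frac L{16},\qquad
\Lambda=8\log L,\qquad
d_0=\Big\lfloor\frac b\Lambda\Big\rfloor,\qquad
I=\Big\lfloor\frac b{8\Lambda}\Big\rfloor,\qquad
M=\Big\lfloor\frac{d_0I}2\Big\rfloor .
\]
For small $\eps$ we have $b\ge4$, $cL^2/(\log L)^2\le M\le L^2/8$, and $\log_2M<I/2$.

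We consider only observations with $m^\star(x)>0$. Define
\[
\ell_t(x)=\log\frac{m^\star(x)}{m_t(x)}\in(-\infty,\infty],
\qquad
A_t=\Es\min(\ell_t,b).
\]
Then $A_t\le b$ and $A_0\le\KL{m^\star}{m_0}$. Moreover,
\begin{equation}\label{eq:A}
H_t^2\le A_t,
\qquad
\Ps(\ell_t>b/2)\le A_t .
\end{equation}
The first bound follows from $\min(\ell,b)\ge2(1-e^{-\ell/2})$. For the second, $\Es e^{-\ell_t}\le1$ gives $A_t\ge\Es[\min(\ell_t,b)-1+e^{-\ell_t}]$. This integrand is nonnegative, and it is at least one when $\ell_t>b/2$.

We use two consequences of \eqref{eq:close}. First, suppose that $0\le f(x)\le N$ and $fm_t\le m^\star$. Then $p_{t+1}\ge\int fm_tq_t\dd x$, so
\begin{equation}\label{eq:lower}
p_{t+1}\ge p_t\,K^*f-Nr_t .
\end{equation}
Second, $p_t$ and $p_{t+1}$ are the $z$-marginals of $p_tk$ and $m^\star q_t$. Data processing and the triangle inequality give
\begin{equation}\label{eq:move}
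H(p_t,p_{t+1})\le H(p_tk,m_tq_t)+H(m_tq_t,m^\star q_t)\le\sqrt\eps+H_t .
\end{equation}

\begin{lemma}[One round]\label{lem:step}
For every $t$, $A_{t+1}\le A_t+\Ps(\ell_t>b)+\eps^{1/4}$.
\end{lemma}

\begin{proof}
Let $G=\{\ell_t\le b\}$, $\phi=K^*(\one_Ge^{\ell_t})$, and $\tilde m=K(p_t\phi)$. By \eqref{eq:lower}, $m_{t+1}\ge\tilde m-e^bKr_t$. The function $v\mapsto\min(-\log v,b)$ is nonincreasing and $e^b$-Lipschitz on $[0,\infty)$. So on $G$,
\[
\min(\ell_{t+1},b)-\ell_t\le\log\frac{m_t}{\tilde m}+e^{2b}\frac{Kr_t}{m^\star}.
\]
The last term has expectation at most $e^{2b}\sqrt\eps\le\eps^{1/4}$. On $G$ we also have $\tilde m(x)/m_t(x)=\int p_t(z\g x)\phi(z)\dd z$. By Jensen's inequality,
\[
\int_Gm^\star\log\frac{\tilde m}{m_t}\dd x\ge\int p_t\,\phi\log\phi\dd z\ge\int p_t\,(\phi-1)\dd z=-\Ps(\ell_t>b).
\]
Outside $G$, the quantity $\min(\ell_t,b)$ equals $b$ and cannot increase.
\end{proof}

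For integers $s\ge0$ and $1\le d\le d_0$, say that $x$ has an \emph{$(s,d)$-climb} if $\ell_s(x)\le b$ and
\[
\ell_j(x)\ge\ell_s(x)\ \text{ for } s\le j<s+d,
\qquad
\ell_j(x)\ge\ell_s(x)+2\Lambda\ \text{ for } s+d\le j<s+2d .
\]
The climb occupies the rounds $s,\dots,s+2d-1$.

\begin{lemma}[Climbs are rare]\label{lem:climb}
Let $F$ be the set of observations with an $(s,d)$-climb, and let $t=s+2d-1$. Then
\[
\Ps(F)\le4e^{-\Lambda}H^2(p_s,p_t)+4d\,\eps^{1/4}.
\]
\end{lemma}

\begin{proof}
Let $f=\one_Fe^{\ell_s}$ and $\phi=K^*f$. Both are at most $e^b$. We have $fm_s=\one_Fm^\star$. The definition of a climb gives $fm_j\le\one_Fm^\star$ for $s\le j<s+d$, and $e^{2\Lambda}fm_j\le\one_Fm^\star$ for $s+d\le j\le t$. Since $\int p_j\phi\dd z=\int m_jf\dd x$,
\begin{equation}\label{eq:climb}
\int\phi\,(p_s-e^\Lambda p_t)\dd z\ge(1-e^{-\Lambda})\,\Ps(F)\ge\tfrac12\Ps(F).
\end{equation}
We bound this integral from above on two sets.

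Where $\phi\ge e^{-\Lambda}$, apply \eqref{eq:lower} first with $f$ and then with $e^{2\Lambda}f$:
\begin{align*}
p_{j+1}&\ge e^{-\Lambda}p_j-e^br_j, && s\le j<s+d,\\
p_{j+1}&\ge e^{\Lambda}p_j-e^{b+2\Lambda}r_j, && s+d\le j<t .
\end{align*}
There are $d$ steps of the first kind and $d-1$ of the second. Iterating them gives
\[
p_s-e^\Lambda p_t\le e^{b+(d+1)\Lambda}\sum_{j=s}^{t-1}r_j .
\]
Since $2b+(d+1)\Lambda\le4b=L/4$, this set contributes at most $2d\,e^{L/4}\sqrt\eps=2d\,\eps^{1/4}$ to \eqref{eq:climb}.

Where $\phi<e^{-\Lambda}$, use $p_s-e^\Lambda p_t\le p_s-2p_t\le2(\sqrt{p_s}-\sqrt{p_t})^2$. This set contributes at most $2e^{-\Lambda}H^2(p_s,p_t)$.
\end{proof}

\begin{lemma}[Fast loss of coverage requires a climb]\label{lem:path}
Suppose that $t_0<t_1\le t_0+M$, $\ell_{t_0}(x)\le b/2$, and $\ell_{t_1}(x)>b$. Then $x$ has a climb within the rounds $t_0,\dots,t_1$.
\end{lemma}

\begin{proof}
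Suppose that it has none. For $0\le i\le I$, let $y_i=b/2+4\Lambda i\le b$. Let $s_i$ be the last round $j\in[t_0,t_1]$ with $\ell_j(x)\le y_i$. Then $s_i<t_1$. There is no $(s_i,1)$-climb, so $\ell_{s_i}>y_i-2\Lambda$.

Fix $i<I$. We have $\ell_j\ge\ell_{s_i}$ for $s_i\le j\le t_1$. For $s_{i+1}\le j\le t_1$, we have
\[
\ell_j>y_{i+1}-2\Lambda=y_i+2\Lambda\ge\ell_{s_i}+2\Lambda .
\]
In particular, $d=s_{i+1}-s_i\ge1$. These inequalities give an $(s_i,d)$-climb within $[t_0,t_1]$ unless $d>d_0$ or $s_i+2d-1>t_1$.

The first alternative holds for at most $M/d_0\le I/2$ indices $i$. The second implies $t_1-s_{i+1}<(t_1-s_i)/2$. The numbers $t_1-s_i$ decrease and lie in $[1,M]$, so it holds for at most $\log_2M<I/2$ indices. But one alternative must hold for each of the $I$ indices, a contradiction.
\end{proof}

We now combine the lemmas on a block of $M$ rounds. Fix $t_0$, and let
\[
\bar A=\eps^{1/4}+\max_{t_0\le t\le t_0+M}A_t .
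\]
By \eqref{eq:A} and \eqref{eq:move}, each round in the block moves the prior by at most $2\sqrt{\bar A}$ in Hellinger distance. By Lemma~\ref{lem:climb}, each $(s,d)$-climb within the block has probability at most
\[
64d^2e^{-\Lambda}\bar A+4d\,\eps^{1/4}\le L^{-6}\bar A+L\eps^{1/4}.
\]
There are at most $Md_0\le L^3$ such pairs $(s,d)$. Lemma~\ref{lem:path} and \eqref{eq:A} give, throughout the block,
\[
\Ps(\ell_t>b)\le A_{t_0}+L^{-3}\bar A+L^4\eps^{1/4}.
\]
Summing Lemma~\ref{lem:step} over the block yields
\[
\bar A\le A_{t_0}+\eps^{1/4}+M\big(A_{t_0}+L^{-3}\bar A+2L^4\eps^{1/4}\big).
\]
Since $M\le L^2/8$, we can absorb the term in $\bar A$ and obtain $\bar A\le L^6(A_{t_0}+\eps^{1/4})$. Iterating over blocks,
\[
H_t^2\le A_t\le L^{6\lceil t/M\rceil}\big(A_0+\eps^{1/4}\big).
\]
The first claim follows from $M\ge cL^2/(\log L)^2$. For the second, take $t\le L^3/(16C(\log L)^3)$ and use $L^6\le e^{L/16}$. \qed

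\subsection*{Proof of Theorem~\ref{thm:cascade}}

We first construct an approximate trajectory, with errors measured in total variation. We then smooth its networks to obtain an $\eps$-accurate run.

\paragraph{The population prior.} Set
\[
n=\lceil3L\rceil,\qquad\tau=2^{-n}\le\eps^2,\qquad N=5n,\qquad J=8n,\qquad R=\sqrt J .
\]
A standard normal variable $\xi$ satisfies $\mathbb P(|\xi|\ge R/2)\le2e^{-n}\le\tau$.

For $0\le i\le N$, let $W_i=(6/7)^{N-i}$. Define the weights $\omega_0=W_0\le\tau$ and $\omega_i=W_i-W_{i-1}=W_{i-1}/6$ for $i\ge1$. Let
\[
\mu_i=3Ri,\qquad z_{i,j}=\mu_i+\sqrt j\quad(0\le j\le J),\qquad p^\star=\sum_{i=0}^N\omega_i\,\delta_{\mu_i}.
\]
All priors and networks will be supported on the finite set $S=\{z_{i,j}\}$, which carries counting measure.

Partition the line into the cells $V_i=[\mu_i-R,\mu_i+2R)$, with the first and last cells extended to infinity. An observation simulated from $z_{i,j}$ lies in $V_i$ with probability at least $1-\tau$.

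\paragraph{An approximate trajectory.} Write $p\to p'$ if there is a network $q$ with
\[
\TV\big(pk,(Kp)q\big)\le2\tau
\qquad\text{and}\qquad
\TV\Big(p',\int m^\star(x)\,q(\cdot\g x)\dd x\Big)\le2\tau .
\]
For $1\le i\le N$, $1\le j\le J$ and $\pi\in[0,1]$, define the prior
\[
P(i,j,\pi)=\omega_i\pi\,\delta_{z_{i,j-1}}+(W_i-\omega_i\pi)\,\delta_{z_{i,j}}+\sum_{l>i}\omega_l\,\delta_{\mu_l}.
\]
The prior $P(1,1,1)$ is within $W_0\le\tau$ of $p^\star$. So the exact posterior gives $p^\star\to P(1,1,1)$. We need four more transitions out of $P(i,j,\pi)$. In each, the network returns $\mu_l$ on $V_l$ for every $l>i$.

\medskip
\noindent\emph{Transition 1: $P(i,j,\pi)\to P(i,j,\pi')$ for some $\pi'\le\pi/2$.}
On $V_l$ with $l<i$, the network returns $z_{i,j}$. On $V_i$, it returns the posterior under $P(i,j,\pi)$, conditioned on $z\in\{z_{i,j-1},z_{i,j}\}$.

To check the first condition, simulate $(z,x)$ from $P(i,j,\pi)$. Put $z'=z$ if $z$ and $x$ lie in the same cell, and otherwise draw $z'$ from $q(\cdot\g x)$. Given $x$, the law of $z'$ is $q(\cdot\g x)$. Also $z'\ne z$ with probability at most $\tau$.

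For the second condition, draw $x=\mu_l+\xi$ with probability $\omega_l$. Except with probability $\tau$, the network applies the rule for $V_l$. Applying that rule to every such $x$ gives exactly $P(i,j,\pi')$, where
\[
\pi'=\E\,\frac{\omega_i\pi\,\varphi(\xi-a)}{\omega_i\pi\,\varphi(\xi-a)+(W_i-\omega_i\pi)\,\varphi(\xi-a')}.
\]
Here $\varphi$ is the standard normal density, $a=\sqrt{j-1}$, and $a'=\sqrt j$. We have $W_i-\omega_i\pi\ge6\omega_i$ and $a'(a'-a)\le1$. Hence
\[
\pi'\le\frac\pi6\,\E\,\frac{\varphi(\xi-a)}{\varphi(\xi-a')}=\frac\pi6\,e^{a'(a'-a)}\le\frac\pi2 .
\]

The other three transitions assume $\pi\le\tau$ and use deterministic networks.

\medskip
\noindent\emph{Transition 2: $P(i,j,\pi)\to P(i,j+1,1)$ if $j<J$.}
The network returns $z_{i,j}$ on $V_i$, and $z_{i,j+1}$ on every $V_l$ with $l<i$.

\medskip
\noindent\emph{Transition 3: $P(i,J,\pi)\to P(i+1,1,1)$ if $i<N$.}
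The network returns $z_{i+1,1}$ for all $x<\mu_i+R/2$. On the rest of $V_i$, it returns $z_{i,J}=\mu_i+R$.

\medskip
\noindent\emph{Transition 4: $P(N,J,\pi)\to P(N,J,0)=\delta_{z_{N,J}}$.}
The network always returns $z_{N,J}$.

\medskip
In each of these three cases, the network recovers a simulated $z$ unless $z$ is the atom of mass $\omega_i\pi$ or the noise has magnitude at least $R/2$. This gives the first condition. On a real observation $\mu_l+\xi$ with $|\xi|<R/2$, the output depends only on $l$. Weighting these outputs by $\omega_l$ gives the stated prior, which proves the second condition.

Starting from $\pi=1$, apply Transition 1 exactly $n$ times, so that $\pi\le\tau$. Then apply whichever of Transitions 2--4 is available, and repeat. This reaches $\delta_{z_{N,J}}$ after $1+NJ(n+1)\le CL^3$ steps in total. From then on, repeat Transition 4. Call the resulting priors $p'_t$ and networks $q'_t$, with $p'_0=p^\star$ and $m'_t=Kp'_t$.

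\paragraph{An accurate run.} Define
\[
q_t=(1-\tau)\,q'_t+\tau\,\mathrm{Unif}(S),
\qquad
p_0=p^\star,
\qquad
p_{t+1}=\int m^\star(x)\,q_t(\cdot\g x)\dd x .
\]
The prior $p_{t+1}$ depends only on $q'_t$, so the approximation errors do not accumulate: $\TV(p_t,p'_t)\le3\tau$ for every $t$. Passing through $p'_tk$, $m'_tq'_t$ and $m_tq'_t$ gives
\[
\TV(p_tk,m_tq_t)\le3\tau+2\tau+3\tau+\tau=9\tau .
\]
The likelihood ratio of these two laws is $p_t(z\g x)/q_t(z\g x)\le\Gamma$, where $\Gamma=|S|/\tau$. For $0\le y\le\Gamma$, we have $y\log y\le(1+\log\Gamma)(y-1)_+$. Therefore, for small $\eps$,
\[
\cL(q_t;p_t)\le9\tau(1+\log\Gamma)\le CL\eps^2\le\eps .
\]

Finally, consider any round with $p'_t=\delta_{z_{N,J}}$. The event $\{x<\mu_N+R/2\}$ has probability at least $1-\tau$ under $m^\star$ and at most $4\tau$ under $m_t$. By Cauchy--Schwarz on this event and its complement, $\int\sqrt{m^\star m_t}\le3\sqrt\tau$. Thus $H_t^2\ge2-6\eps$. \qed

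\subsection*{Proof of Theorem~\ref{thm:defensive}}

Here the defensive mixture supplies a fixed floor. Let $D_t=\KL{p^\star}{p_t}=-\Es\log u_t$, which is finite because $u_t\ge\rho/\kappa$. By \eqref{eq:defensive}, $u_{t+1}\ge(1-\rho)\,\Es[w_t+\rho/\kappa\g z]$. Jensen's inequality and $-\log(1-\rho)\le2\rho$ give
\[
D_{t+1}\le2\rho-\Es\log(w_t+\rho/\kappa).
\]
Let $\zeta=(\kappa/\rho)(\sqrt{u_t}-\sqrt{v_tw_t})^2$, so that $\Es\zeta\le(\kappa/\rho)H^2(p_tk,m_tq_t)$. By Cauchy--Schwarz,
\[
u_t\le\Big(\sqrt{w_tv_t}+\sqrt{(\rho/\kappa)\,\zeta}\Big)^2\le(w_t+\rho/\kappa)(v_t+\zeta).
\]
Therefore $D_{t+1}\le D_t+2\rho+\Es\log(v_t+\zeta)$.

Now use $\log y\le y-1-(\sqrt y-1)^2$ and $(\sqrt{v+\zeta}-1)^2\ge\frac12(\sqrt v-1)^2-\zeta$. They give
\[
\log(v_t+\zeta)\le\tfrac12(v_t-1)+(\sqrt{v_t}-1)+2\zeta .
\]
Taking expectations, we obtain
\begin{equation}\label{eq:descent}
\tfrac12H_t^2\le D_t-D_{t+1}+2\rho+\frac{2\kappa}\rho\,H^2(p_tk,m_tq_t).
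\end{equation}
The theorem follows by summing over $t<T$ and using \eqref{eq:close}.

Inequality \eqref{eq:descent} holds for arbitrary networks, so it also gives the claim about tabular networks in the model \eqref{eq:three}. The empirical joint law in round $t$ is $\hat m_tq_t$, where $\hat m_t$ is its $x$-marginal. Hence
\[
H(p_tk,m_tq_t)\le H(p_tk,\hat m_tq_t)+H(\hat m_t,m_t)\le2H(p_tk,\hat m_tq_t).
\]
An empirical law on nine points has expected $\chi^2$ divergence at most $8/B$, and $H^2\le\chi^2$. So $\E\,H^2(p_tk,m_tq_t)\le32/B$. The bound of the theorem thus holds in expectation, with $\kappa=4$ and with $32/B$ in place of $\eps$. \qed

\subsection*{Proof of Proposition~\ref{prop:sqrt}}

We construct networks whose average always equals the submitted prior. Let $z,x\in\{-1,1\}$ and $k(x\g z)=(1+\eta xz)/2$, where $\eta=\eps^{1/4}/3\le1/16$. We identify a distribution on $\{-1,1\}$ with its mean. The two population priors have means $\mu^\star=\pm1/2$, so the data have mean $\eta\mu^\star$.

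Under a prior with mean $\mu$, the posterior mean is
\[
\frac{\mu+\eta x}{1+\eta\mu x}=\mu+a\,(x-\eta\mu),
\qquad
a=\frac{\eta(1-\mu^2)}{1-\eta^2\mu^2}\le2\eta(1-\mu^2).
\]
Let the network have mean $\nu_x=\mu+a\,(x-\eta\mu^\star)$. If $|\mu|=1$, it is exact. Otherwise, $|\nu_x-\mu|\le2a\le(1-\mu^2)/4$, which implies $1\pm\nu_x\ge(1\pm\mu)/2$. So the network is a valid distribution. Its mean differs from the posterior mean by at most $2a\eta\le4\eta^2(1-\mu^2)$. Bounding KL by $\chi^2$, its loss is at most
\[
\max_x\frac{16\eta^4(1-\mu^2)^2}{1-\nu_x^2}\le64\eta^4\le\eps .
\]

The average of $\nu_x$ under $m^\star$ is exactly $\mu$. Every query is returned unchanged, so $\hat p$ has the same law under both population priors. The two population marginals $m^+$ and $m^-$ satisfy $H(m^+,m^-)\ge\TV(m^+,m^-)=\eta/2$. By the triangle inequality,
\[
H^2(m^+,K\hat p)+H^2(m^-,K\hat p)\ge\eta^2/8 .
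\]
One of the two terms has expectation at least $\eta^2/16=\sqrt\eps/144$. \qed

\end{document}
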